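# A Direct Proof of the Recovery Guarantee for Lifted ε-close Surrogates in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation and over-parametrization are two ways of making a non-convex recovery problem easier to analyze. Ma (2026) combines them for matrix completion: missing entries receive a small weight $\epsilon$, the resulting problem is lifted to tensors of odd order $l$, and the main theorem bounds the error of the rank-one local minima. We give a short proof of that theorem. After flattening, the lifted problem is an ordinary matrix factorization, and its optimality conditions give two scalar relations. These relations compare a local minimum directly with the ground truth. The proof uses no saddle-conversion theorem, covering argument or singular-subspace perturbation, and its only quoted theorem is the matrix Bernstein inequality. It also shows that the original condition on the lifting order is unnecessary for odd $l\ge3$, and that the sampling requirement need not involve the condition number.

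## 1 Introduction

A non-convex objective can have local minima far from the solution of interest, and a basic task of landscape analysis is to bound how far. Low-rank matrix completion (MC) is a standard setting for this question. An unknown positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank $r\ge1$ is observed on a set $\Omega\subseteq[n]\times[n]$, and one solves

$$\min_{X\in\mathbb R^{n\times r}}\ \|(XX^\top-M^*)_\Omega\|_F^2\qquad\text{(MC)}.$$

The mask annihilates some rank-one matrices, so matrix sensing results based on the restricted isometry property (RIP) do not apply. Classical guarantees instead assume that $M^*$ is spread over its entries.

**Definition 1.1 (Incoherence; Candès and Recht, 2009).** Let $P$ be the orthogonal projector onto the range of $M^*$. The matrix $M^*$ is *$\mu_0$-incoherent* if $P_{ii}\le\mu_0r/n$ for all $i$.

Ma (2026) makes the mask injective by a perturbation of size $\epsilon$ and then lifts the problem to tensors. The main result of that paper, its Theorem 4.3, bounds the error of a rank-one local minimum $\operatorname{vec}(\hat X)^{\otimes l}$ by a multiple of $\sigma_r(\hat X)$ plus a term of order $\epsilon$. We prove both of its bounds, with the same constants, in Theorem 4.3 below.

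### 1.1 Related Works

| Step | Ma (2026) | This paper |
|---|---|---|
| Lifted landscape | Saddle conversion for unlifted second-order points | Matrix optimality conditions after flattening |
| Point of comparison | A global surrogate minimizer, then $M^*$ | $M^*$ |
| General Bernoulli bound | Covering net and union bound | Count of nonzero entries |
| Incoherent bound | GNMR local RIP and Davis–Kahan | Bernstein and a Schur complement |

*Table 1: Ingredients of the two proofs.*

#### Guarantees for Lifted Problems

Tensor lifting was introduced by Ma et al. (2023) and extended to general rank by Ma et al. (2024). The only earlier argument we know for the present theorem is that of Ma (2026). It applies the saddle-conversion result of Ma et al. (2024) around a global minimizer $\widetilde M$ of the surrogate, bounds $\|\widetilde M-M^*\|_F$ separately, and adds the two estimates. A comparison centered at $\widetilde M$ involves $\operatorname{tr}(\widetilde M)$ and the distance to $\widetilde M$, whereas the theorem is stated in terms of $M^*$. We work with $M^*$ throughout, so these quantities never need to be converted. We retain two short steps of Ma (2026), the level-set argument and the missing-energy estimate, and reprove them as Lemmas 3.1 and 3.2.

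#### Where the Tools Come From

At a second-order point of a factorized problem, the smallest singular value of the factor controls the gradient of the underlying loss. This principle goes back to Burer and Monteiro (2005) in the rank-deficient case, and quantitative forms appear in Ha et al. (2020) and Zhang et al. (2023). Ma et al. (2024) and Ma (2026) pair the unlifted gradient with $M^*$ to find an escape direction. Lemma 4.1 applies these known calculations to the lifted gradient itself. Our main addition is the deduction of Theorem 4.2 from that lemma.

Lemma 3.4 combines two known ideas. The first is the tangent-space isometry of Candès and Recht (2009), with the Bernstein proof of Gross (2011) and Recht (2011). The second is a quadratic bound on the normal component, as in Wei et al. (2016, Lemma 4.1), who also work at a radius proportional to $\sqrt p\,\sigma_r(M^*)$ for sampling rate $p$.

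### 1.2 Notation

From now on $\|\cdot\|$ is the Frobenius or Euclidean norm, $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$, and $\sigma_r$ is the $r$-th largest singular value. The matrix $Z_\Omega$ agrees with $Z$ on $\Omega$ and vanishes elsewhere. The set $\Omega$ need not be symmetric. For matrices, $\otimes$ is the Kronecker product. With entrywise norms, put $s_4(Z)=\|Z\|^4/\|Z\|_4^4$ and $s_\infty(Z)=\|Z\|^2/\|Z\|_\infty^2$. We write $\mathcal M$ for the set of positive semidefinite $n\times n$ matrices of rank at most $r$.

## 2 The Perturbed Problem and Its Lift

Fix $\epsilon\in(0,1]$, and set

$$\mathcal A(Z)=Z_\Omega+\epsilon Z_{\Omega^c},\qquad b=M^*_\Omega,\qquad K=\|b\|^2,\qquad m=\|M^*_{\Omega^c}\|.$$

Then $\epsilon\|Z\|\le\|\mathcal A(Z)\|\le\|Z\|$ and $K+m^2=\|M^*\|^2$. The $\epsilon$-MC surrogate minimizes over $\mathcal M$ the function

$$f(M)=\|\mathcal A(M)-b\|^2=\|(M-M^*)_\Omega\|^2+\epsilon^2\|M_{\Omega^c}\|^2. \tag{1}$$

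In particular, $f(M^*)=\epsilon^2m^2$.

The lifted variable is a tensor with $l$ indices $(i_1,k_1),\dots,(i_l,k_l)\in[n]\times[r]$. Arrange it as an $n^l\times r^l$ matrix $W$, with row index $(i_1,\dots,i_l)$ and column index $(k_1,\dots,k_l)$. Contracting two copies over the $k$-indices gives $WW^\top$, so the lifted objective of Ma (2026) is

$$h^l(W)=\|\mathcal A_l(WW^\top)-b^{\otimes l}\|^2. \tag{2}$$

Here $\mathcal A_l$ is the linear map with $\mathcal A_l(Z_1\otimes\cdots\otimes Z_l)=\mathcal A(Z_1)\otimes\cdots\otimes\mathcal A(Z_l)$. As a tensor power of a contraction, it is a contraction. The rank-one tensor $\operatorname{vec}(X)^{\otimes l}$ becomes the matrix $X^{\otimes l}$. Symmetrizing the sensing matrices would not affect our proof, since it preserves both the contraction property and the values of $\mathcal A$ on symmetric matrices.

The argument has three steps:

1. **Surrogate Accuracy:** We isolate three conditions on the mask and bound the probability of the two that are not assumed in the theorem.
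2. **Lifted Optimality:** We extract two scalar relations from local minimality in (2).
3. **Direct Comparison:** We turn these relations into an error bound for every mask satisfying the conditions.

## 3 Accuracy of the Surrogate

All proofs are in Appendix A.

### 3.1 Deterministic Conditions on the Mask

Following Ma (2026), put $D=\sqrt5\|M^*\|$, fix $0<\rho\le D$, and define

$$\mu_{\mathrm{id},D}(\rho)=\inf_{\substack{M\in\mathcal M\\ \rho\le\|M-M^*\|\le D}}\frac{\|(M-M^*)_\Omega\|^2}{\|M-M^*\|^2},\qquad \mathcal H(\rho)=\{M-M^*: M\in\mathcal M,\ \|M-M^*\|\le\rho\}.$$

For numbers $\bar m,\gamma>0$, consider the conditions

- **(C1)** $\mu_{\mathrm{id},D}(\rho)\rho^2>\epsilon^2\bar m^2$;
- **(C2)** $m\le\bar m$;
- **(C3)** $\|H_\Omega\|\ge\gamma\|H\|$ for all $H\in\mathcal H(\rho)$.

The first is the identifiability hypothesis of the main theorem. The other two are the events on which Ma (2026) establishes surrogate accuracy.

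**Lemma 3.1 (Level set).** *Assume (C1)–(C3). If $M\in\mathcal M$ and $f(M)\le f(M^*)$, then $H=M-M^*$ satisfies $\gamma\|H\|\le\|H_\Omega\|\le\epsilon\bar m$.*

### 3.2 Bernoulli Sampling

Suppose each entry is observed independently with probability $p\in(0,1)$, and fix $\chi\in(0,1-p)$. Let $s_{4,\rho}$ and $s_{\infty,\rho}$ be the infima of $s_4$ and $s_\infty$ over $\mathcal H(\rho)\setminus\{0\}$. The failure probabilities in Ma (2026) are built from

$$\delta_0=2\exp\Big[-c\min\Big\{\frac{\chi^2s_4(M^*)}{p(1-p)},\ \chi s_\infty(M^*)\Big\}\Big],$$

$$\delta_1=2\exp\Big[(4n+2)r\log\frac{36}{\chi}-c\min\Big\{\frac{\chi^2s_{4,\rho}}{p(1-p)},\ \chi s_{\infty,\rho}\Big\}\Big].$$

There $c$ is an unspecified universal constant coming from Bernstein's inequality. We take the value $c=3/8$ that this inequality provides.

**Lemma 3.2 (Missing energy).** *With probability at least $1-\delta_0$, condition (C2) holds with $\bar m=\sqrt{1-p+\chi}\,\|M^*\|$.*

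The covering argument of Ma (2026) serves to show that (C3) holds with $\gamma=\sqrt{p-\chi}$ with probability at least $1-\delta_1$. That paper warns that its probability bound can become vacuous. In fact this one always is, so the covering argument can be omitted.

**Lemma 3.3.** *If $0<\chi<\min\{p,1-p\}$, then $\delta_1>1$. This remains true for every choice of $c\in(0,17]$.*

### 3.3 Sampling an Incoherent Matrix

Under incoherence, (C3) does hold with high probability.

**Lemma 3.4 (Local lower bound).** *Let $M^*$ be $\mu_0$-incoherent, let $\eta\in(0,1)$, and assume*

$$np\ge128\,\eta^{-2}\mu_0r\log n,\qquad \rho\le\tfrac14\eta\sqrt p\,\sigma_r(M^*). \tag{3}$$

*With probability at least $1-n^{-4}$, condition (C3) holds with $\gamma=(1-\eta)\sqrt p$.*

Ma (2026) obtains this step from the GNMR theorem of Zilber and Nadler (2022), with failure probability $3n^{-3}$. The hypotheses there are

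$$np\ge C\eta^{-2}\mu_0r\max\{\log n,\ \mu_0r\kappa^2/\eta^2\},\qquad \rho\le\rho_{\mathrm{GNMR}},$$

where $C$ is a sufficiently large constant, $\kappa$ is the condition number of $M^*$, and $\rho_{\mathrm{GNMR}}\le\sqrt{\mu_0r/n}\,\sigma_r(M^*)$ by its definition. With $C\ge128$ and $n\ge2$ these hypotheses imply (3), because the sampling condition gives $\sqrt{\mu_0r/n}\le\eta\sqrt p/4$. For $n=1$ both probability bounds are trivial.

## 4 Recovery Through Over-parametrization

For $\hat X\in\mathbb R^{n\times r}$, write

$$M=\hat X\hat X^\top,\qquad H=M-M^*,\qquad R=\|\mathcal A(H)\|,$$

$$s=\|\mathcal A(M)\|^2,\qquad q=\langle\mathcal A(M),\mathcal A(M^*)\rangle,\qquad \tau=\sigma_r(\hat X)^2\operatorname{tr}(M^*).$$

The following lemma is our only use of the lifted objective.

**Lemma 4.1 (Two scalar relations).** *If $l$ is odd and $\hat X^{\otimes l}$ is a local minimum of (2), then*

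$$s=\langle\mathcal A(M),b\rangle,\qquad K^l\le q^l+\tau^l. \tag{4}$$

**Theorem 4.2 (Deterministic error bound).** *Assume (C1)–(C3), and let $\hat X^{\otimes l}$ be a local minimum of (2). Suppose that $l\ge3$ is odd, or that $l=1$ and $2\tau\le R^2$. Then*

$$R<\sqrt\tau+\epsilon^2\bar m/\gamma .$$

The relations (4) give $R^2-\tau\le\epsilon^2\bar m\|H\|$, so the task is to show $\gamma\|H\|<R+\sqrt\tau$ when $R^2>\tau$. If $f(M)\le f(M^*)$, Lemma 3.1 does this. Otherwise (4) forces $\tau$ to be nearly as large as $K$, and a crude bound on $\|H\|$ suffices.

Combining Theorem 4.2 with Section 3 gives the main result.

**Theorem 4.3 (Main Result).** *Let the entries be observed independently with probability $p\in(0,1)$. Fix $\epsilon\in(0,1]$, $\rho\in(0,D]$ and $\chi\in(0,1-p)$, and consider either of the following cases.*

*(a) $\chi<p$. Set $\gamma=\sqrt{p-\chi}$ and $\delta=\delta_0+\delta_1$.*

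*(b) $M^*$ is $\mu_0$-incoherent and (3) holds for some $\eta\in(0,1)$. Set $\gamma=(1-\eta)\sqrt p$ and $\delta=\delta_0+n^{-4}$.*

*With probability at least $1-\delta$, the following holds. If*

$$\mu_{\mathrm{id},D}(\rho)\rho^2>\epsilon^2(1-p+\chi)\|M^*\|^2, \tag{5}$$

*then for every odd $l\ge3$, every local minimum $\hat X^{\otimes l}$ of (2), and every $\alpha\ge\epsilon$ with $\|\mathcal A(H)\|\ge\alpha\|H\|$,*

$$\|M^*-\hat X\hat X^\top\|<\frac{\sigma_r(\hat X)}{\alpha}\sqrt{\operatorname{tr}(M^*)}+\frac{\epsilon}{\alpha}\cdot\frac{\epsilon\sqrt{1-p+\chi}}{\gamma}\,\|M^*\|. \tag{6}$$

*The same conclusion holds for $l=1$ under the order condition*

$$l>\frac1{1-\log_2(2\beta)},\qquad \beta=\frac{\tau}{\alpha^2\|H\|^2}. \tag{7}$$

To obtain Theorem 4.3 of Ma (2026), take $\alpha=\alpha_{p,\epsilon}$ and use $\epsilon/\alpha\le1$. In that paper $\alpha_{p,\epsilon}\ge\epsilon$ is the square root of a restricted strong convexity constant, so it satisfies $\|\mathcal A(H)\|\ge\alpha\|H\|$, and $\sigma_r(\hat X)$ is written $\lambda_r(\hat X)$. Cases (a) and (b) then give its two bounds, with failure probabilities no larger than its $\delta_{\text{bernoulli}}=\delta_0+\delta_1$ and $\delta_{\text{GNMR}}=\delta_0+3n^{-3}$. The original statement assumes (7) for every odd $l$.

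On the same events, Lemma 3.1 gives $\|\widetilde M-M^*\|\le\epsilon\sqrt{1-p+\chi}\,\|M^*\|/\gamma$ for every global minimizer $\widetilde M$ of (1). This recovers Theorems 3.3 and 3.4 of that paper as well.

**Remark 4.4.** By Lemma 3.3, the probability in case (a) carries no information, here or in the original statement. The error bound in that case still has content. Theorem 4.2 proves it for every mask satisfying (C1)–(C3) with $\gamma=\sqrt{p-\chi}$, which is the whole event used in the original argument. In addition, if the hypotheses of (b) hold with $\eta=\chi/(2p)$, then $p(1-\eta)^2\ge p-\chi$, so the bound of case (a) holds with probability at least $1-\delta_0-n^{-4}$.

**Limitations.** As in the original theorem, (5) is a hypothesis on the realized mask, and the conclusion concerns exactly rank-one local minima of odd order. We do not address approximately rank-one points or the convergence of an algorithm.

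## 5 Conclusion

The recovery guarantee for lifted $\epsilon$-MC follows from two scalar consequences of local minimality and three conditions on the mask. Comparing directly with $M^*$ removes the saddle-conversion step and gives one bound for all odd orders $l\ge3$.

## Appendix A: Proof Details

### A.1 Auxiliary Results

**Theorem A.1 (Matrix Bernstein; Tropp, 2012, Theorem 1.4).** *Let $Y_k$ be finitely many independent, mean-zero, symmetric $d\times d$ random matrices with $Y_k\preceq LI$ almost surely and $\sum_k\mathbb EY_k^2\preceq VI$. For $t>0$,*

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_kY_k\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2/2}{V+Lt/3}\Big)\le d\exp\Big(-\frac38\min\Big\{\frac{t^2}V,\frac tL\Big\}\Big).$$

**Lemma A.2.** *For $x,y\ge0$ and $l\ge3$, we have $(x^l+y^l)^{1/l}\le\max\{x+y/2,\ x/4+y\}$.*

*Proof.* The right side is at most $1$ exactly on the quadrilateral with vertices $(0,0)$, $(1,0)$, $(4/7,6/7)$ and $(0,1)$. Since $4^3+6^3<7^3$, all four vertices lie in the unit ball of $\ell^l$. The claim follows by convexity and homogeneity. ∎

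### A.2 Deterministic Proofs

**Proof of Lemma 3.1.** By (1), the inequality $f(M)\le\epsilon^2m^2$ gives $\|H_\Omega\|\le\epsilon m\le\epsilon\bar m$ and $\|M_{\Omega^c}\|\le m$. Hence $\|H\|^2\le\epsilon^2m^2+(2m)^2\le D^2$. If $\|H\|\ge\rho$, then (C1) gives $\|H_\Omega\|^2\ge\mu_{\mathrm{id},D}(\rho)\rho^2>\epsilon^2\bar m^2$, a contradiction. So $H\in\mathcal H(\rho)$, and (C3) applies. ∎

**Proof of Lemma 4.1.** Put $W=\hat X^{\otimes l}$, so that $WW^\top=M^{\otimes l}$. Let $S$ be the symmetric part of $\mathcal A_l^*\big(\mathcal A_l(WW^\top)-b^{\otimes l}\big)$. Adding a symmetric matrix $Z$ to $WW^\top$ changes (2) by $2\langle S,Z\rangle+\|\mathcal A_l(Z)\|^2$. First-order optimality therefore gives $SW=0$.

Suppose $Su=\lambda u$ with $\|u\|=1$ and $\lambda<0$. Then $W^\top u=\lambda^{-1}W^\top Su=0$. Let $v$ be the $l$-th Kronecker power of a unit right singular vector of $\hat X$ for $\sigma_r(\hat X)$. The vector $y=Wv$ is orthogonal to $u$ and has norm $\sigma_r(\hat X)^l$. Replacing $W$ by $W+tuv^\top$ adds $Z=t(uy^\top+yu^\top)+t^2uu^\top$ to $WW^\top$. Since $\mathcal A_l$ is a contraction, for small $t$ we have

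$$0\le2\langle S,Z\rangle+\|Z\|^2=2t^2\big(\lambda+\sigma_r(\hat X)^{2l}\big)+t^4 .$$

Letting $t\to0$ shows that $S\succeq-\sigma_r(\hat X)^{2l}I$.

For every symmetric $N\in\mathbb R^{n\times n}$,

$$\langle S,N^{\otimes l}\rangle=\langle\mathcal A(M),\mathcal A(N)\rangle^l-\langle b,\mathcal A(N)\rangle^l .$$

For $N=M$, the left side is $\langle SW,W\rangle=0$. As $l$ is odd, this gives $s=\langle\mathcal A(M),b\rangle$. For $N=M^*\succeq0$, the left side is at least $-\sigma_r(\hat X)^{2l}\operatorname{tr}(M^*)^l=-\tau^l$, and the right side is $q^l-K^l$. ∎

**Proof of Theorem 4.2.** We may assume $R^2>\tau$. The first relation in (4) says $s=\langle M_\Omega,M^*\rangle$. It gives $f(M)=K-s$, and hence $s\le K$. Since $\langle M,M^*\rangle\ge0$, it also gives

$$q=s+\epsilon^2\langle M_{\Omega^c},M^*\rangle=(1-\epsilon^2)s+\epsilon^2\langle M,M^*\rangle\ge(1-\epsilon^2)s\ge0. \tag{8}$$

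Expanding the square defining $R^2$, we have

$$R^2=s-2q+K+\epsilon^2m^2=2(K-q)-\big(f(M)-f(M^*)\big). \tag{9}$$

As $q\ge0$, the second relation in (4) implies $K\le q+\tau$. By (8), (9) and (C2),

$$0<R^2-\tau\le s-q+\epsilon^2m^2=-\epsilon^2\langle H_{\Omega^c},M^*\rangle\le\epsilon^2\bar m\,\|H_{\Omega^c}\|. \tag{10}$$

Dividing by $R+\sqrt\tau$, we see that it suffices to prove

$$\gamma\|H\|<R+\sqrt\tau. \tag{11}$$

*Case 1: $R^2\ge2(K-q)$.* By (9), $f(M)\le f(M^*)$, so Lemma 3.1 gives $\gamma\|H\|\le\|H_\Omega\|$. By (10), $H_{\Omega^c}\ne0$, so $\|H_\Omega\|<R$. This proves (11). If $l=1$ we are always in this case, because $R^2\ge2\tau\ge2(K-q)$.

*Case 2: $R^2<2(K-q)$, and so $l\ge3$.* Since $\tau<R^2$, we have $q+\tau/2<K$. Then (4) and Lemma A.2 force $K\le q/4+\tau$. Eliminating $q$ from these two inequalities gives

$$\tau>\tfrac67K .$$

Next, substituting $R^2>\tau\ge K-q/4$ into (9) and using (8) gives $s+\epsilon^2m^2>\frac74q\ge\frac74(1-\epsilon^2)s$. Since $s\le K$, this yields

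$$3s<\epsilon^2(4m^2+7s)\le7\epsilon^2\|M^*\|^2 .$$

Using $\langle M,M^*\rangle\ge0$ and $\epsilon^2\|M\|^2\le s$, we obtain

$$\|H\|^2\le\|M\|^2+\|M^*\|^2<\tfrac{10}3\|M^*\|^2 .$$

Finally, (C3) applied to a small positive multiple of $M^*$ gives $\gamma^2\|M^*\|^2\le K$. Therefore

$$\gamma^2\|H\|^2<\tfrac{10}3K<\tfrac{24}7K<4\tau<(R+\sqrt\tau)^2,$$

which is (11). ∎

### A.3 Probabilistic Proofs

Let $\xi_{ij}$ be the indicator of $(i,j)\in\Omega$.

**Proof of Lemma 3.2.** We have $m^2-(1-p)\|M^*\|^2=\sum_{i,j}(p-\xi_{ij})(M^*_{ij})^2$. Apply Theorem A.1 with $d=1$, $L=\|M^*\|_\infty^2$, $V=p(1-p)\|M^*\|_4^4$ and $t=\chi\|M^*\|^2$. ∎

**Proof of Lemma 3.3.** Write $M^*=YY^\top$ with $Y\in\mathbb R^{n\times r}$, and multiply one nonzero row of $Y$ by a number slightly larger than $1$. This changes $YY^\top$ by a nonzero element of $\mathcal H(\rho)$ supported on one row and one column. Hence $s_{\infty,\rho}\le2n-1$. Since $\chi<1/2$, the exponent in $\delta_1$ exceeds $4n\log72-cn$, which is positive for $c\le17$. ∎

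**Proof of Lemma 3.4.** Put $a=\mu_0r/n$ and $\sigma=\sigma_r(M^*)$, and let $T=\{Z\in\mathbb R^{n\times n}:(I-P)Z(I-P)=0\}$. Let $z_{ij}$ be the orthogonal projection of $e_ie_j^\top$ onto $T$, regarded as a vector in $T$. Then

$$\sum_{i,j}z_{ij}z_{ij}^\top=I_T,\qquad \|z_{ij}\|^2=1-(1-P_{ii})(1-P_{jj})\le2a .$$

Apply Theorem A.1 to the operators $(p-\xi_{ij})z_{ij}z_{ij}^\top$, with $d\le n^2$, $L=2a$, $V=2ap$ and $t=\eta p/2$. By (3), the failure probability is at most $n^2\exp\big(-3\eta^2p/(64a)\big)\le n^{-4}$. Outside the failure event,

$$\|Z_\Omega\|^2=\sum_{i,j}\xi_{ij}\langle z_{ij},Z\rangle^2\ge p(1-\eta/2)\|Z\|^2\qquad\text{for all }Z\in T. \tag{12}$$

Now let $H\in\mathcal H(\rho)$. In an orthonormal eigenbasis of $M^*$,

$$M^*+H=\begin{pmatrix}\Lambda+H_{11}&H_{12}\\ H_{12}^\top&H_{22}\end{pmatrix},$$

where the $r\times r$ block satisfies $\Lambda+H_{11}\succeq(\sigma-\rho)I\succeq\frac\sigma2I$. The whole matrix has rank at most $r$, so its Schur complement vanishes, that is, $H_{22}=H_{12}^\top(\Lambda+H_{11})^{-1}H_{12}$. Thus $N=(I-P)H(I-P)$ satisfies

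$$\|N\|=\|H_{22}\|\le\frac{2\|H_{12}\|^2}{\sigma}\le\frac{\|H\|^2}\sigma\le\frac{\eta\sqrt p}4\|H\| .$$

Applying (12) to $H-N\in T$ and using $\sqrt{1-\eta/2}\ge1-\eta/2$, we conclude that

$$\|H_\Omega\|\ge\sqrt p\,(1-\eta/2)\|H-N\|-\|N\|\ge\sqrt p\,(1-\eta/2)\|H\|-2\|N\|\ge\sqrt p\,(1-\eta)\|H\| .\qquad∎$$

**Proof of Theorem 4.3.** Take $\bar m=\sqrt{1-p+\chi}\,\|M^*\|$, so that (5) is (C1). By Lemma 3.2, (C2) fails with probability at most $\delta_0$. Condition (C3) fails with probability at most $\delta_1$ in case (a), by Lemma 3.3, and at most $n^{-4}$ in case (b), by Lemma 3.4. So both conditions hold with probability at least $1-\delta$.

On that event, assume (5). For odd $l\ge3$, Theorem 4.2 gives

$$\alpha\|H\|\le R<\sqrt\tau+\epsilon^2\bar m/\gamma,$$

which is (6). For $l=1$, condition (7) means that $\beta>1$ or $\beta<1/2$. If $\beta>1$, then $\alpha\|H\|<\sqrt\tau$, and (6) is immediate. If $\beta<1/2$, then $2\tau<\alpha^2\|H\|^2\le R^2$, and Theorem 4.2 applies again. ∎
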